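# CHARACTERIZING BREGMAN PROJECTIONS AND THEIR AVERAGES BY THE CONVERGENCE OF STRING-AVERAGING

Claude

*Autonomous unpublished manuscript*

The string-averaging scheme solves convex feasibility problems when its steps are Bregman projections and its end-points are averaged through the gradient of the same Bregman function. We prove converses. On $\mathbf R^n$, $n\ge3$, take any continuous step rule that reduces the violation of a linear inequality, and any continuous combination rule that preserves a common end-point. If the scheme never stalls on strictly feasible linear inequalities, then its steps are relaxed Bregman projections and its combinations are generalized convex combinations, for one strictly convex function $f$. This is false for $n=2$. On any open convex zone, with $n\ge2$, a function $f$ is again forced if short steps follow a $C^2$ matrix field. When the Bregman distance of $f$ has compact level sets, two inequalities are necessary and sufficient for convergence on all strictly feasible problems. An application classifies the smooth, steep Csiszár divergences and the power means that can be used on the positive orthant.

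## 1. INTRODUCTION

Censor, Elfving and Herman [5] proposed the following scheme for finding a point in the intersection $C=\cap_{i=1}^mC_i$ of closed convex subsets of $\mathbf R^n$. Let the *zone* $S\subseteq\mathbf R^n$ be nonempty, open and convex. Each $C_i$ is given an operator $R_i:S\to S$, and a further operator $R$ maps $S^M$ into $S$. The indices are arranged in $M$ *strings* $I_t=(i^t_1,\dots,i^t_{m(t)})$, which together contain all of them.

**Algorithmic Scheme**

*Initialization:* choose $x^{(0)}\in S$.

*Iterative Step:* with $T_t=R_{i^t_{m(t)}}\cdots R_{i^t_1}$, put
$$x^{(k+1)}=Tx^{(k)}:=R(T_1x^{(k)},\dots,T_Mx^{(k)}).\tag{1}$$

Nothing in this formulation refers to a distance. Yet both convergence theorems of [5] rest on one of the form
$$D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle,\tag{2}$$
with $f$ strictly convex. In the first theorem, $R_ix$ is the *Bregman projection*, which minimizes $D_f(\cdot,x)$ over $C_i$, and $R$ is the *generalized convex combination*, given by $\nabla f(R(x^1,\dots,x^M))=\sum_t\omega_t\nabla f(x^t)$. In the second, $f$ is the squared Euclidean norm and the projections are relaxed. We ask whether this dependence on (2) belongs to the proofs or to the scheme itself.

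We test the scheme on linear inequalities. A *step rule* assigns an operator $\Phi_H$ to each half-space $H$. The scheme *stalls* if, for some finite family of half-spaces with a common interior point in $S$ and some choice of $M$ strings, the map $T$ built from $R_i=\Phi_{H_i}$ has a fixed point outside the intersection. A scheme that solves all strictly feasible problems certainly never stalls.

We assume that the rules are continuous, that a step reduces the violation of its inequality, and that $R(x,\dots,x)=x$. We then treat two cases.

**Case A.** $S=\mathbf R^n$ and $n\ge3$. If the scheme never stalls, there is an essentially unique strictly convex $f$ such that every step moves $\nabla f$ along the normal of its half-space and every combination lies in the convex hull of the end-points, as seen through $\nabla f$ (Theorem 2.1). No distance, convexity or differentiability is assumed.

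**Case B.** $S$ is arbitrary, $n\ge2$, and short steps toward a half-space with normal $a$ have the limiting direction $-W(x)a$, for a $C^2$ positive definite matrix field $W$. If the scheme never stalls, $W$ is a pointwise multiple of the inverse Hessian of an essentially unique $f$ (Theorem 2.2).

In both cases, provided that $D_f$ has compact level sets, the scheme solves all strictly feasible problems exactly when steps and combinations satisfy two monotonicity inequalities for $D_f$ (Theorem 2.3). The results include $M=1$, so they are also converses to Bregman's theorem on successive projections [3].

Section 2 contains the proofs, and Section 3 applies them on the positive orthant. Section 4 discusses earlier work and open problems. The Appendix in Section 5 shows that Case A fails in the plane.

## 2. PROOFS OF THE CONVERSE THEOREMS

The number $M\ge1$ is fixed. A *half-space* is a set $H=\{z\mid\langle a,z\rangle\le b\}$ that meets $S$, with *normal* $a$ of length one.

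**Assumption 1.** The point $\Phi_Hx\in S$ depends continuously on $(x,a,b)$. If $x\in H$ then $\Phi_Hx=x$. If $x\notin H$ then $\langle a,\Phi_Hx\rangle<\langle a,x\rangle$.

**Assumption 2.** $R$ is continuous and $R(x,\dots,x)=x$ for all $x\in S$.

If $x\notin H$, we call the passage from $x$ to $\Phi_Hx$ a *step*. For $z\in S$, a *$z$-string* is a nonempty finite succession of steps whose half-spaces all contain $z$ in their interiors. For $\boldsymbol x=(x^1,\dots,x^M)$ let $J(\boldsymbol x)=\{t\mid x^t\ne R(\boldsymbol x)\}$. The scheme stalls in each of the following situations.

**(S1)** A $z$-string leads from a point back to itself.

**(S2)** $J(\boldsymbol x)\neq\emptyset$ and, for a single $z$, there is a $z$-string from $R(\boldsymbol x)$ to $x^t$ for every $t\in J(\boldsymbol x)$.

Indeed, in (S1) let all $M$ strings be the given one. In (S2) use the given strings for $t\in J(\boldsymbol x)$, and for the other $t$ use one half-space containing $z$ and $R(\boldsymbol x)$ in its interior. In both situations the starting point is fixed by $T$ and violates a constraint.

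**Lemma 2.1** *Let $K\subset S$ be compact and $\rho>0$. There is $\delta>0$ such that, whenever $x\in K$ and $0<\|x-y\|<\delta$, some half-space $H$ with $\operatorname{dist}(x,H)<\rho$ gives a step from $x$ to $y$.*

**Proof.** Decrease $\rho$ so that the closed $\rho$-neighborhood of $K$ lies in $S$. For $0<\|v\|\le\rho$ let $H=\{z\mid\langle v,z-x+v\rangle\le0\}$, which is at distance $\|v\|$ from $x$. Put $F_x(v)=x-\Phi_Hx$ and $F_x(0)=0$. By Assumption 1, $F_x$ is continuous, and there is $\delta>0$ with $\langle F_x(v),v\rangle\ge\delta\rho$ for $x\in K$ and $\|v\|=\rho$. Hence $v\mapsto F_x(v)-(x-y)$ points outward on the sphere $\|v\|=\rho$. By Brouwer's theorem it has a zero inside, and that zero is not $v=0$. ∎

**Lemma 2.2** *Let $B$ be a nonsymmetric bilinear form with $B(v,v)\ge0$ for all $v$. There is an ellipse $v(s)=e_1\cos s+e_2\sin s$ on which $B(v'(s),v(s))<0$ for all $s$.*

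**Proof.** Take a plane on which $B$ is not symmetric and diagonalize the symmetric part there. This gives $B(e_j,e_j)=\sigma_j\ge0$ and, after a change of sign, $B(e_1,e_2)=-B(e_2,e_1)=\kappa>0$. Then
$$B(v',v)=(\sigma_2-\sigma_1)\sin s\cos s-\kappa .$$
If both $\sigma_j$ are positive, rescale the $e_j$ to make them equal. If $\sigma_j=0$ for some $j$, lengthen that $e_j$ until $\kappa>|\sigma_2-\sigma_1|$. ∎

### 2.1. Case A: Continuous Rules on the Whole Space

**Theorem 2.1** *Let $S=\mathbf R^n$, $n\ge3$, and let Assumptions 1 and 2 hold. If the scheme never stalls, there is a strictly convex $C^1$ function $f$ on $\mathbf R^n$, unique up to a positive factor and an affine term, such that*
$$\nabla f(\Phi_Hx)=\nabla f(x)-\tau a\quad\text{for some }\tau>0,\quad\text{whenever }x\notin H,\tag{3}$$
$$\nabla f(R(\boldsymbol x))\in\operatorname{conv}\{\nabla f(x^t)\mid t\in J(\boldsymbol x)\},\quad\text{whenever }J(\boldsymbol x)\ne\emptyset.\tag{4}$$

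We call a step of the form (3) a *relaxed Bregman projection*. If it ends on the boundary of $H$, then (3) is the optimality condition for the Bregman projection itself.

**Proof.** We use repeatedly that, if $0$ is not in the convex hull of finitely many normals, then some $e$ has negative inner product with all of them. The corresponding half-spaces then all contain $\lambda e$ in their interiors for large $\lambda$.

*Step 1: cycles of length two.* By Lemma 2.1, every point lies in an open ball $U$ in which any two distinct points $x,y$ are joined by a step with $\operatorname{dist}(x,H)<1$. By (S1), the normals of a step from $x$ to $y$ and of a step from $y$ to $x$ are opposite. So all steps from $x$ to $y$ have the same normal $\nu(x,y)$, and
$$\nu(y,x)=-\nu(x,y),\qquad\langle\nu(x,y),x-y\rangle>0.\tag{5}$$
The map $\nu$ is continuous, because the parameters $(a,b)$ of these steps stay bounded and their limits again give steps.

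The map $\nu(x,\cdot)$ is also open, as a map into the unit sphere. Indeed, replacing $a=\nu(x,y)$ by a nearby $a'$ and keeping $b$ gives a step from $x$ to a point $y'$ near $y$, and $\nu(x,y')=a'$.

*Step 2: cycles of length three.* For distinct $x,y,w\in U$, (S1) gives
$$0\in\operatorname{conv}\{\nu(x,y),\nu(y,w),\nu(w,x)\}.\tag{6}$$
We claim that if two of these normals are parallel, so is the third. Suppose $\nu(y,x)$ and $\nu(y,w)$ are parallel. Since $n\ge3$, there is a unit vector $e$ orthogonal to $\nu(y,w)$ and $\nu(x,w)$. By Step 1 there are points $x_s\to x$, as $s\downarrow0$, with $\nu(y,x_s)=\nu(y,x)\cos s+e\sin s$. Applying (6) to $x_s,y,w$ shows that $\nu(x_s,w)$ lies in the span of $\nu(y,w)$ and $e$. So does its limit $\nu(x,w)$, which is orthogonal to $e$. This proves the claim.

Thus the three normals are either all parallel, or pairwise nonparallel with a linear dependence whose three coefficients are positive.

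*Step 3: local charts.* Call a continuous map $g$, from an open convex subset of some $U$ into $\mathbf R^n$, a *chart* if $g(x)-g(y)$ is a positive multiple of $\nu(x,y)$ for all $x\ne y$. We construct one near a given $x_0\in U$.

Choose $p\in U$, $p\neq x_0$. By openness, choose $q\in U$ so that $e=\nu(q,p)$ is not parallel to $\nu(x_0,p)$. For $x$ in a small ball about $x_0$, Step 2 gives unique positive numbers $s,s'$, continuous in $x$, such that
$$g(x):=s\,\nu(x,p)=e+s'\nu(x,q).\tag{7}$$
Suppose $e,g(x),g(y)$ are linearly independent. Step 2, for the triples $x,y,p$ and $x,y,q$, gives positive coefficients with
$$\nu(x,y)=c_1g(x)-c_2g(y)=c_3(g(x)-e)-c_4(g(y)-e).$$
Independence forces all four coefficients to be equal. Such pairs $x,y$ are dense, because $\nu(\cdot,p)$ is open and $n\ge3$. By continuity, $g(x)-g(y)=\|g(x)-g(y)\|\,\nu(x,y)$ for all distinct $x,y$ in the ball.

If $g(x)=g(y)$ with $x\ne y$, then (7) and Step 2 make $\nu(x,y)$ parallel to both $\nu(x,p)$ and $\nu(x,q)$. These two are not parallel, so $g$ is injective and is a chart.

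*Step 4: a global chart.* Two charts on the same set differ by a unique map $\xi\mapsto\lambda\xi+\xi_0$ with $\lambda>0$. To see this, normalize them to agree at two points $p',q'$. On the dense set where $\nu(x,p')$ is not parallel to $\nu(q',p')$, both values at $x$ are the intersection of the same two nonparallel lines. Hence the charts agree everywhere.

Since $\mathbf R^n$ is simply connected, the monodromy principle now gives a continuous $g:\mathbf R^n\to\mathbf R^n$ that is a chart near every point, unique up to the same maps. By (5) and subdivision of segments, $\langle g(x)-g(y),x-y\rangle>0$ for all $x\neq y$. By invariance of domain, $g$ is a homeomorphism onto an open set $\Omega$.

We use three standard facts [14, Chapter 12]. A continuous monotone map on $\mathbf R^n$ is maximal monotone. The range of a maximal monotone map has convex interior, so $\Omega$ is convex. The resolvent $P=(I+g)^{-1}$ is defined and nonexpansive on all of $\mathbf R^n$.

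*Step 5: long moves.* We show that
$$\langle g(x)-g(y),y-z\rangle>0\quad\Longrightarrow\quad\text{a $z$-string leads from $x$ to $y$.}\tag{8}$$
Let $a$ be the unit vector along $g(x)-g(y)$ and put $\rho=\langle a,y-z\rangle>0$. On the curve $\gamma(s)=g^{-1}((1-s)g(x)+sg(y))$, $0\le s\le1$, monotonicity gives $\langle a,\gamma(s)\rangle\ge\langle a,y\rangle$. Subdivide the curve finely. By Lemma 2.1, consecutive points are joined by steps whose half-spaces are at distance less than $\rho$ from their starting points. As $g$ is locally a chart, all these half-spaces have normal $a$. Each therefore contains $z$ in its interior.

*Step 6: $g$ is a gradient.* Let $P$ be differentiable at $u$, with derivative $A$, and put $B(v,w)=\langle(I-A)v,Aw\rangle$. Since $g\circ P=I-P$, monotonicity gives $B(v,v)\ge0$.

Suppose $A$ is not symmetric. Then neither is $B$. A fine polygon $v_0,\dots,v_N=v_0$ inscribed in the ellipse of Lemma 2.2 satisfies $B(v_{i-1}-v_i,v_i)>0$ for every $i$. With $x_i=P(u+\varepsilon v_i)$ and $z=P(u)$,
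$$\langle g(x_{i-1})-g(x_i),x_i-z\rangle=\varepsilon^2B(v_{i-1}-v_i,v_i)+o(\varepsilon^2)>0$$
for small $\varepsilon$. By (8) we are in situation (S1), a contradiction.

By Rademacher's theorem, the Lipschitz map $P$ thus has a symmetric derivative almost everywhere. Hence $P=\nabla\psi$ for a $C^1$ function $\psi$, which is strictly convex because $P$ is strictly monotone. Its conjugate has gradient $P^{-1}=I+g$. So $f=\psi^*-\frac12\|\cdot\|^2$ satisfies $\nabla f=g$ and is strictly convex.

*Step 7: arbitrary steps and combinations.* Let $H$ give a step from $x$ to $y$, of any length. If $g(y)-g(x)$ were not a negative multiple of $a$, there would be a point $z$ interior to $H$ with $\langle g(y)-g(x),x-z\rangle>0$. By (8) a $z$-string would lead back to $x$, giving (S1). This proves (3). Uniqueness follows from Step 4, since (3) makes $\nabla f$ a chart near every point.

Finally let $c=R(\boldsymbol x)$. If (4) fails, then $0$ is not in the convex hull of the vectors $g(c)-g(x^t)$, $t\in J(\boldsymbol x)$. So some $z$ satisfies $\langle g(c)-g(x^t),x^t-z\rangle>0$ for all these $t$. By (8) we are in situation (S2). ∎

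### 2.2. Case B: Regular Rules on an Arbitrary Zone

In a smaller zone, half-spaces with independent normals may meet only outside $S$. The preceding argument breaks down, and Section 3 will show that (3) and (4) need not hold. We use small closed curves instead.

**Assumption 3.** There is a $C^2$ matrix field $W$ on $S$, with $\langle v,W(x)v\rangle>0$ for $v\ne0$, such that the angle between $x-\Phi_Hx$ and $W(x)a$ tends to zero as $\operatorname{dist}(x,H)\downarrow0$. The convergence is uniform in $a$ and in $x$ ranging over compact subsets of $S$.

The matrices $W(x)$ are not assumed symmetric, and the lengths of the steps are not restricted.

**Theorem 2.2** *Let $n\ge2$ and let Assumptions 1–3 hold. If the scheme never stalls, there are a $C^2$ function $f$ on $S$ with positive definite Hessian and a function $\lambda>0$ such that*
$$W(x)=\lambda(x)\,\nabla^2f(x)^{-1}\qquad(x\in S).\tag{9}$$
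*The function $f$ is unique up to a positive factor and an affine term.*

**Proof.** Put $G=W^{-1}$ and define 1-forms in the variable $y\in S$ by
$$\theta_j=\sum_iG_{ji}(y)\,dy_i,\qquad\alpha_z=\sum_j(y_j-z_j)\,\theta_j\quad(z\in S).$$
Thus $\alpha_z(v)=\langle G(y)v,y-z\rangle$. We first show that, for a $C^1$ curve $\gamma:[0,1]\to S$,
$$\alpha_z(\gamma')<0\text{ throughout}\quad\Longrightarrow\quad\text{a $z$-string leads from $\gamma(0)$ to $\gamma(1)$.}\tag{10}$$
Let $a(s)$ be the unit vector along $-G(\gamma(s))\gamma'(s)$. By compactness, $\langle a(s),\gamma(s)-z\rangle\ge2c$ for some $c>0$. Subdivide $\gamma$ finely and join consecutive points by steps from Lemma 2.1, with $\rho<c$ small. By Assumption 3, the normal $a$ of the step from $\gamma(s)$ is as close as we wish to $a(s)$. Hence $\langle a,\gamma(s)-z\rangle>c>\rho$, so $z$ is interior to its half-space. This proves (10).

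By (S1), there is no closed $C^1$ curve on which $\alpha_z(\gamma')<0$. We draw three consequences.

*Step 1: $G$ is symmetric.* Otherwise apply Lemma 2.2 to $B(v,w)=\langle G(z)v,w\rangle$ at a point $z$ where symmetry fails. The curve $z+\varepsilon v(s)$ is a forbidden closed curve for small $\varepsilon$. Symmetry gives $\sum_jdy_j\wedge\theta_j=0$, and hence
$$d\alpha_z=\sum_j(y_j-z_j)\,d\theta_j.\tag{11}$$

*Step 2: there is a unique 1-form $\beta$ with $d\theta_j=\beta\wedge\theta_j$ for all $j$.* The $\theta_j$ are a basis of covectors at each point. Uniqueness follows, and so does existence when $n=2$.

Let $n\ge3$ and write $\alpha=\alpha_z$. Suppose $\alpha\wedge d\alpha\ne0$ at a point $y$. There are then vectors $u,v,w$ such that, at $y$,
$$\alpha(u)=\alpha(v)=0,\qquad\alpha(w)=1,\qquad d\alpha(u,v)=-2.$$
Let $c(s)=u\cos s+v\sin s$ and $k(s)=(D_{c(s)}\alpha)(c'(s))$, with the directional derivative taken at $y$. The mean of $k$ is $\frac12d\alpha(u,v)=-1$, so there is a periodic $h$ with $h'=-1-k$. The closed curve $\gamma=y+\varepsilon c+\varepsilon^2hw$ satisfies $\alpha(\gamma')=-\varepsilon^2+O(\varepsilon^3)$, which is forbidden.

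Thus $\alpha_z\wedge d\alpha_z=0$ for every $z\in S$. By (11), at each point this is the vanishing of a quadratic form in $y-z$ on an open set. Therefore
$$\theta_j\wedge d\theta_l+\theta_l\wedge d\theta_j=0\quad\text{for all }j,l .$$
For $j=l$ this gives $d\theta_j=\beta_j\wedge\theta_j$ for some covector $\beta_j$. For $j\ne l$ it gives $(\beta_j-\beta_l)\wedge\theta_j\wedge\theta_l=0$. So, for each $i$, the coefficient of $\theta_i$ in $\beta_j$ is the same for all $j\neq i$. These common coefficients define $\beta$. In every dimension $\beta$ is $C^1$, since its coefficients are among those of the $d\theta_j$.

*Step 3: $\beta$ is closed.* Differentiating $d\theta_j=\beta\wedge\theta_j$ gives $d\beta\wedge\theta_j=0$ for all $j$. For $n\ge3$ this implies $d\beta=0$.

Let $n=2$ and suppose $d\beta\ne0$ at $z$. By (11), $\alpha=\alpha_z$ satisfies $d\alpha=\beta\wedge\alpha$. Choose affine coordinates with $z=0$ in which $\alpha=y\cdot dy+O(r^2)$, where $r=\|y\|$. Multiplying $\alpha$ by $e^{-h}$ preserves its sign and replaces $\beta$ by $\beta-dh$. With a suitable quadratic polynomial $h$ vanishing at $0$, we may assume
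$$\beta=\kappa\sigma+o(r),\qquad\sigma=y_1dy_2-y_2dy_1,\qquad\kappa\ne0 .$$
Then $d\alpha=(-\kappa r^2+o(r^2))\,dy_1\wedge dy_2$. The homotopy formula of the Poincaré lemma gives
$$\alpha=dU-\tfrac{\kappa}{4}r^2\sigma+o(r^3),\qquad U(y)=\int_0^1\alpha_{sy}(y)\,ds,$$
where $\alpha_{sy}$ here denotes the value of $\alpha$ at the point $sy$. In particular $dU=y\cdot dy+O(r^2)$. Small level curves of $U$ are therefore closed, with tangents nearly perpendicular to $y$. On such a curve $\alpha$ has a constant nonzero sign, so one of its two orientations is forbidden. Hence $d\beta=0$.

Since $S$ is convex, $\beta=dh$ for a function $h$, unique up to a constant. The forms $e^{-h}\theta_j$ are closed, so $e^{-h}G$ is a Jacobian matrix. Being symmetric, it is a Hessian $\nabla^2f$. This proves (9). Conversely, any representation $G=e^h\nabla^2f$ gives $dh=\beta$, which proves uniqueness. ∎

### 2.3. The Criterion for Convergence

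We call the function $f$ of Theorem 2.1 or 2.2 the *potential* of the step rule. For a strictly convex $C^1$ function $f$ on $S$, consider the conditions

**(L)** $\{x\in S\mid D_f(z,x)\le D_f(z,y)\}$ is compact for all $z,y\in S$;

**(F1)** $D_f(z,\Phi_Hx)\le D_f(z,x)$ for all half-spaces $H$, all $x\in S$ and all $z\in H\cap S$;

**(F2)** $D_f(z,R(\boldsymbol x))\le\max_{t\in J(\boldsymbol x)}D_f(z,x^t)$ for all $z\in S$, whenever $J(\boldsymbol x)\ne\emptyset$.

To include general convex sets, say that a continuous $R_i:S\to S$ *implements* the rule if it fixes $C_i\cap S$ and, for each $x\in S\setminus C_i$, $R_ix=\Phi_Hx$ for some half-space $H\supseteq C_i$ not containing $x$. For projections, $H$ is the supporting half-space at the projected point.

**Theorem 2.3** *Let Assumptions 1 and 2 hold.*

*(i) In the setting of Theorem 2.1 or 2.2, if the scheme never stalls and the potential satisfies (L), then the potential satisfies (F1) and (F2).*

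*(ii) If some strictly convex $C^1$ function satisfies (F1) and (F2), the scheme never stalls. If it also satisfies (L), the $R_i$ implement the rule, and $C$ has an interior point in $S$, then every sequence (1) converges to a point of $C\cap S$. If no step ends in the interior of its half-space, the assumption on $C$ can be weakened to $C\cap S\neq\emptyset$.*

**Proof.** Write $V_z=D_f(z,\cdot)$.

(i) We claim that
$$V_z(x)>V_z(y)>0\quad\Longrightarrow\quad\text{a $z$-string leads from $x$ to $y$.}\tag{12}$$
In Case B, $\nabla V_z(u)=\nabla^2f(u)(u-z)$, so $V_z$ has positive derivative along rays from $z$. By (L), every such ray meets every level in $(0,V_z(x)]$, and does so exactly once. By the implicit function theorem, the meeting point is a $C^1$ function of the level and the direction. Move the direction smoothly over the unit sphere from that of $x$ to that of $y$, while lowering the level linearly. This gives a $C^1$ curve from $x$ to $y$ on which $V_z$ has negative derivative. By (9), $\alpha_z$ is a positive multiple of $dV_z$, so (10) applies.

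In Case A, make the same construction on the convex set $\Omega$, using rays from $g(z)$ and the function $V_z\circ g^{-1}$. This function equals $f(z)+f^*(\xi)-\langle\xi,z\rangle$ and has gradient $g^{-1}(\xi)-z$. The vertices $\xi_i=g(x_i)$ of a fine polygon inscribed in the resulting curve satisfy $\langle\xi_{i-1}-\xi_i,x_i-z\rangle>0$, so (8) applies. This proves (12).

If (F1) fails, then $x\notin H$, and by continuity it fails for some $z$ interior to $H$. By (12) a $z$-string leads from $\Phi_Hx$ back to $x$, giving (S1). If (F2) fails, it fails for some $z$ different from all the $x^t$, and (12) gives (S2).

(ii) For $y\ne x$, the function $\ell(w)=V_w(y)-V_w(x)$ is affine and nonconstant. Let $H$ give a step from $x$ to $y$, so that $\ell\le0$ on $H\cap S$. Suppose $\ell(z)=0$ at some $z\in H\cap S$. Then $z$ is on the boundary of $H$, and $\ell$ is a positive multiple of $\langle a,\cdot\rangle-b$. Since $\ell(y)<0$, the step ends in the interior of $H$.

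Fix $z\in S$ interior to $C$, or any $z\in C\cap S$ if no step ends in the interior of its half-space. By the preceding paragraph, $V_z(R_ix)<V_z(x)$ for $x\notin C_i$. So for each $t$, either $x$ lies in all the sets of string $t$ and $T_tx=x$, or $V_z(T_tx)<V_z(x)$.

Let $x\notin C$, so that the second alternative occurs for some $t$. If $Tx=x$, then (F2) gives $V_z(x)<V_z(x)$. Hence $Tx\ne x$, and the scheme never stalls. Moreover, for $w$ near $z$,
$$V_w(Tx)\le\max_tV_w(T_tx)\le V_w(x).$$
A nonconstant affine function that is nonpositive near $z$ is negative at $z$. Therefore
$$V_z(Tx)<V_z(x)\qquad(x\in S\setminus C).\tag{13}$$
Conditions (F1) and (F2) also give $V_w(Tx)\le V_w(x)$ for all $w\in C\cap S$ and $x\in S$.

By (L), the sequence (1) stays in a compact subset of $S$. Since $T$ is continuous and $V_z(x^{(k)})$ converges, any cluster point $x^*$ satisfies $V_z(Tx^*)=V_z(x^*)$. By (13), $x^*\in C$. Now $V_{x^*}(x^{(k)})$ is nonincreasing and tends to zero along a subsequence. So $x^*$ is the only cluster point. ∎

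On the whole space, rules that do not overshoot are classified without (L).

**Corollary 2.1** *Let $S=\mathbf R^n$, $n\ge3$, let Assumptions 1 and 2 hold, and suppose that no step ends in the interior of its half-space. The scheme never stalls if and only if (3) and (4) hold for some strictly convex $C^1$ function $f$.*

**Proof.** Necessity is Theorem 2.1. Conversely, for a step from $x$ to $y$ and $z\in H$, (3) gives
$$V_z(x)-V_z(y)=D_f(y,x)+\tau\langle a,y-z\rangle\ge0,$$
which is (F1). Since $V_z(x)$ is a convex function of $\nabla f(x)$, (4) gives (F2). Apply Theorem 2.3(ii). ∎

When overshooting is allowed, (F1) for a step (3) reads
$$f^*(\nabla f(x)-\tau a)+\tau b\le f^*(\nabla f(x)).$$
In Case A, under (L), this is thus the exact range of admissible relaxation. For $f=\frac12\|\cdot\|^2$ it says that the relaxation parameter is at most $2$.

For orthogonal projections, (4) excludes the coordinatewise median of three end-points, as the three unit coordinate vectors of $\mathbf R^3$ show. For $M\ge2$ it also excludes every matrix-weighted mean $\sum_tW_tx^t$ with $\sum_tW_t=I$, except those with $W_t=\omega_tI$ and $\omega_t>0$. To see this, take $x^t=v$ and all other end-points zero: then $W_tv$ must lie strictly between $0$ and $v$, for every $v\ne0$.

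## 3. APPLICATION TO DIVERGENCES ON THE POSITIVE ORTHANT

Let $S=(0,\infty)^n$. Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)=1$ and the steepness condition $\varphi'(0+)=-\infty$. Its *Csiszár divergence* is
$$d(y,x)=\sum_jx_j\,\varphi(y_j/x_j).$$
If $C_i$ meets $S$, then $d(\cdot,x)$ has a unique minimizer $R_ix$ over $C_i\cap S$, by coercivity, steepness and strict convexity. This minimizer depends continuously on $x$.

Let $R$ be the coordinatewise power mean of order $p\in\mathbf R$, with positive weights $\omega_t$ summing to one:
$$R(\boldsymbol x)_j=\Big(\sum_t\omega_t(x^t_j)^p\Big)^{1/p}.$$
For $p=0$ this is the weighted geometric mean.

**Theorem 3.1** *Let $n\ge2$ and $M\ge2$. With these operators, the Algorithmic Scheme converges to a point of $C\cap S$, for all closed convex sets with $C\cap S\ne\emptyset$, all strings and all starting points, if and only if*
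$$0\le p\le1\qquad\text{and}\qquad1-\frac1s\le\varphi'(s)\le\log s\quad\text{for all }s>0.\tag{14}$$
*If (14) fails, the scheme stalls.*

**Proof.** A step from $x$ to $y$ is determined by $\varphi'(y_j/x_j)=-\mu a_j$ and $\langle a,y\rangle=b$, with $\mu>0$. So Assumptions 1–3 hold with $W(x)=\operatorname{diag}(x)$. The only possible potential is $f(x)=\sum_j(x_j\log x_j-x_j)$, which satisfies (L). By Theorem 2.3 it suffices to show that (F1) and (F2) together are equivalent to (14).

For distinct $x,y\in S$ put $s_j=y_j/x_j$. The point $y$ is the projection of $x$ onto
$$H=\Big\{z\ \Big|\ \sum_j\varphi'(s_j)(z_j-y_j)\ge0\Big\},$$
and every step arises in this way. Also
$$V_z(x)-V_z(y)=\sum_jz_j\log s_j-\sum_jy_j(1-1/s_j).\tag{15}$$
If the bounds on $\varphi'$ hold, then (15) is at least $\sum_j\varphi'(s_j)(z_j-y_j)$, and (F1) follows.

Conversely, assume (F1). Take $s_1$ and $s_2$ on opposite sides of $1$, and $s_j=1$ for $j>2$. Put
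$$w=(1,-\varphi'(s_1)/\varphi'(s_2),1,\dots,1)\in S.$$
If $y$ and $z$ are any positive multiples of $w$, then $z\in H$. So (15) gives
$$\sum_jw_j\log s_j\ \ge\ 0\ \ge\ \sum_jw_j(1-1/s_j).$$
As $s_2\to1$, both $\log s_2/\varphi'(s_2)$ and $(1-1/s_2)/\varphi'(s_2)$ tend to $1$. This yields $\log s_1\ge\varphi'(s_1)\ge1-1/s_1$.

Now let $c=R(\boldsymbol x)$. For $0\le p\le1$, each $c_j$ lies between the geometric and the arithmetic mean, so $V_z(c)\le\sum_t\omega_tV_z(x^t)$. Cancelling the terms with $x^t=c$ gives (F2).

Conversely, assume (F2). Take $x^1=u$ and $x^2=\dots=x^M=v$, where $v\neq u$ is obtained from $u$ by exchanging two coordinates. For $z=(\lambda,\dots,\lambda)$ we have $V_z(u)=V_z(v)$, so $V_z(c)\le V_z(u)$ for all $\lambda>0$. Letting $\lambda\to0$ and $\lambda\to\infty$ gives
$$\sum_jc_j\le\sum_ju_j,\qquad\sum_j\log c_j\ge\sum_j\log u_j .$$
Power means of unequal numbers increase strictly with their order. So the first inequality excludes $p>1$ and the second excludes $p<0$. ∎

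The two bounds on $\varphi'$ in (14) are attained by the Kullback–Leibler divergence in its two orders. The Hellinger divergence, with $\varphi'(s)=2(1-s^{-1/2})$, lies between them and is admissible. Neyman's $\chi^2$, with $\varphi'(s)=\frac12(1-s^{-2})$, is not, and neither is the harmonic mean. The Hellinger steps and the arithmetic mean also show that (3) and (4) do not extend to every zone.

## 4. DISCUSSION AND SOME OPEN PROBLEMS

Work on string-averaging since [5] has widened the sufficient conditions for convergence, for example to variable strings [7] and to modular constructions with infinitely many operators [1]. That monotonicity with respect to $D_f$ yields convergence is the theme of Bregman [3], Censor and Reich [6], and Bauschke, Borwein and Combettes [2]. The proof of Theorem 2.3(ii) follows that tradition. The sufficiency half of Theorem 3.1 uses the kind of Kullback–Leibler estimates found in Byrne's block-iterative methods [4]. The contribution here is necessity: the function $f$ is constructed from the absence of stalling.

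The closest earlier characterizations ask for more than feasibility. Csiszár [8] derived separable Bregman distances from axioms on a projection rule that include locality and transitivity. Jones and Byrne [11] derived them from an orthogonality property. Stiles [15] showed that, in dimension at least three, a norm is Euclidean if alternating nearest-point maps always reach the *nearest* point of the intersection of two subspaces. Theorem 2.1 starts from no distance or norm and puts no condition on which solution is reached. We know of no earlier converse of this kind.

Several tools have classical ancestors. Step 3 of Theorem 2.1 is a Desargues-type argument, close to the one in the representation theorem of Gilboa and Schmeidler [9]. Step 6 is in the spirit of Rockafellar's theorem on cyclic monotonicity [14, Chapter 12], although here a single point $z$ must satisfy every inequality of the cycle. The link between closed transversal curves and $\alpha\wedge d\alpha=0$ goes back to Carathéodory and Ville; see Hurwicz and Richter [10].

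Our theorems concern memoryless rules that are fixed before the problem is given. They do not cover weights adapted to the sparsity of a particular system, or combination rules that also use $x^{(k)}$. We do not know whether Assumption 3 can be dropped for $n\ge3$ on a general zone, or how the exact criterion should read when (L) fails. The proofs also use arbitrarily long strings. It would be interesting to classify the rules that solve all problems with at most $m$ sets, or all systems of linear equations.

## 5. APPENDIX: THE ROLE OF THE DIMENSION

Let $N$ be a smooth, strictly convex norm on $\mathbf R^n$, $n\ge2$. Let $u(a)$ maximize $\langle a,\cdot\rangle$ on its unit ball. The nearest-point map of $N$ onto a half-space with normal $a$ moves points in the direction $-u(a)$, and it satisfies Assumption 1.

Suppose that this rule satisfies (3). Then $g=\nabla f$ maps lines parallel to $u(a)$ into lines parallel to $a$. It therefore maps parallelograms to parallelograms:
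$$g(x+v+w)-g(x+v)=g(x+w)-g(x).$$
This holds first for independent $v,w$ and then, by continuity, for all $v,w$. So $g$ is affine, with a symmetric positive definite matrix $G$. Since $Gu$ is normal to the unit sphere of $N$ at each of its points $u$, the form $\langle Gu,u\rangle$ is constant on that sphere. Thus $N$ is Euclidean. By Theorem 2.1, *for $n\ge3$ the nearest-point maps of every other smooth, strictly convex norm stall.*

In the plane, with $R$ a convex combination with positive weights, no such norm stalls. We use the *antinorm*
$$N'(w)=\max_{N(v)\le1}|\det(w,v)|,$$
whose contraction property is known; see Karlovitz [12] and Martini and Swanepoel [13].

Let $u=u(a)$ and let $e$ be orthogonal to $a$. The convex function $h(s)=N'(e+su)$ satisfies
$$h(s)\ge|\det(e,u)|=h(0).$$
Equality is impossible for $s\ne0$. This is clear if $e=0$, and otherwise equality would give the unit ball of $N$ two supporting lines at $u$. So $h$ is strictly increasing on $[0,\infty)$.

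For a step from $x$ to $y$ and $z\in H$, write $y-z=e+s_0u$ and $x-z=e+s_1u$, where $e\perp a$ and $s_1>s_0\ge0$. Then $N'(y-z)<N'(x-z)$. By convexity of $N'$, it follows that $N'(Tx-z)<N'(x-z)$ for $z\in C$ and $x\notin C$.

A non-Euclidean norm on $\mathbf R^2$ that is smooth and strictly convex thus gives a scheme that never stalls and does not satisfy (3). Hence $n\ge3$ is needed in Theorem 2.1.
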